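\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\pa}{\mathrm{pa}}
\newcommand{\one}{\mathbf{1}}

\title{{\bf A Polynomial-Time Algorithm for Diagnosing\\ Multiple Rare Diseases in Typical Cases}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
\noindent We study inference in two-layer noisy {\sc or} networks when the findings are generated by the network itself. Let $\Delta$ be the largest number of causes of a finding. We give an algorithm, {\em rivalswap}, that samples the posterior distribution with average error $\varepsilon$ in time polynomial in $1/\varepsilon$ and the size of the network. The number of positive findings, the loops, and the leaks are unrestricted. It suffices that every prior probability be at most $(A\Delta)^{-2-\delta}$ for a fixed $\delta>0$. The factor $A$ is a constant when the links into each finding share one probability bounded away from zero. It is polylogarithmic when link probabilities come from a fixed finite set of rationals, and proportional to the largest number of findings of a disease when they are arbitrary. The exponent 2 is optimal unless random linear codes can be decoded in polynomial time. With priors at most $\Delta^{-2+\delta}$, estimating the posterior probabilities on even one percent of the generated cases is as hard as such decoding, even when all links have the same probability.
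\end{abstract}

\section{Introduction}

A probabilistic model of internal medicine is useful only if its posterior probabilities can be computed. For the noisy {\sc or} model that underlies QMR-DT \cite{Shwe}, Heckerman's quickscore computes them exactly, at a cost that doubles with each positive finding \cite{Heckerman}. The same paper points to simulation as the alternative, and notes how little was known about its convergence.

Later guarantees have other restrictions. Bounded-variance simulation has a cost exponential in the number of observations \cite{DL97}. Large-deviation and series methods require weak links \cite{KS,NJ}. Search has an average-case guarantee when few faults are expected in the entire network \cite{Poole}. Variational bounds \cite{JJ} need not be close. In the worst case, even approximation is NP-hard \cite{DL93}.

Proofs of NP-hardness, however, use evidence that the model would almost never produce. A diagnostic program needs to work on the patients who occur. We therefore ask when inference is tractable for {\em every} network in a class, on {\em typical} cases of that network. Moitra obtained a result of this kind for unbiased causes and wide deterministic gates \cite{Moitra}. We treat rare causes and noisy links, as in medical diagnosis.

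In this paper, we show that the answer is governed by the inverse square of $\Delta$, the largest number of causes of a finding. The statement is simplest when all links have one fixed probability strictly between 0 and 1. Suppose that $\Delta$ is large and that the priors are at most $\Delta^{-\alpha}$.
\begin{itemize}
\item If $\alpha>2$, then typical cases can be diagnosed to any inverse-polynomial accuracy in polynomial time (Theorem~\ref{thm:main} and Corollary~\ref{cor:three}).
\item If $\alpha<2$, then they cannot, unless random linear codes can be decoded in polynomial time (Theorem~\ref{thm:hard}).
\end{itemize}
The condition for tractability is local. It allows a constant fraction of the findings to be positive and, for bounded $\Delta$, a constant fraction of the diseases to be present. Quickscore then takes exponential time, as does enumeration of the small sets of diseases. At the price of a polylogarithmic factor in the priors, the algorithm handles any fixed finite table of rational link probabilities, which is the form in which QMR-DT stores its links.

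\section{The Diagnostic Model}

There are $n$ diseases and $m$ observed findings. The set of observed findings is fixed in advance, and all other findings are deleted. A {\em disease instance} is a vector $X\in\{0,1\}^n$. Its coordinates are independent, with priors $p(X_j=1)=\pi_j\in(0,1)$. A {\em case} is a vector $Y\in\{0,1\}^m$, where $Y_f=1$ means that finding $f$ is positive. Findings are independent given the instance, and
\begin{equation}
p(Y_f=0\mid X=x)=b_f\prod_{j\in\pa(f):\,x_j=1}q_{jf}.
\label{eq:or}
\end{equation}
Here $\pa(f)$ is the set of causes of $f$, the number $1-q_{jf}\in(0,1]$ is a {\em link probability}, and $1-b_f$ is the {\em leak}. Each finding has at most $\Delta$ causes, and each disease is a cause of at most $\Gamma$ findings. We write $h_f(x)=p(Y_f=1\mid X=x)$, and $\mu_y$ for the posterior distribution of $X$ given $Y=y$. Distances between distributions are in total variation.

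Our guarantees average over a case $Y$ drawn from the model. Some such qualification is necessary, however small the priors. Given a graph, take its vertices as diseases with prior $4^{-n}$ and its edges as positive findings, with links 1 and no leaks. The posterior probabilities then sum to the size of a minimum vertex cover, plus $o(1)$.

We need one measure of how finely a finding distinguishes among explanations. The network has {\em gap $\gamma\in[0,1]$ at order $k$} if the following holds for every finding $f$ and all sets $S,S'\subseteq\pa(f)$ of size at most $k$: the products $\prod_{j\in S}q_{jf}$ and $\prod_{j\in S'}q_{jf}$ are equal, or the smaller is at most $1-\gamma$ times the larger. Every network has gap 0. The leaks play no part in this definition.

\section{The Rivalswap Algorithm}

Consider first two diseases with the same long list of findings. The evidence may show that exactly one of them is present, without showing which. A simulation that changes one disease at a time then stays with its first choice. It needs a move that exchanges the two. More generally, one small set of diseases may be a rival explanation to another. A disease can have very many findings, so we cannot afford to try all connected sets of logarithmic size. Instead, we grow two rival explanations together, and we extend them only at findings on which their predictions differ.

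Fix $0<\delta\le2$ and $0<\varepsilon\le1/2$, and set
\begin{equation}
\begin{gathered}
\theta=\delta/2,\qquad w_j=2\pi_j^{1/(2+\delta)},\qquad I=\lceil 2m/\varepsilon\rceil,\\
K=(72\,nm^3/\varepsilon^3)^{1/\theta},\qquad T=\lceil K^3\rceil.
\end{gathered}
\label{eq:par}
\end{equation}

\paragraph{Growing rivals.} The procedure {\sc grow}$(i,z)$ takes a disease $i$ and values $z$ for the diseases $1,\dots,i-1$. It first removes those $i-1$ diseases from the network and absorbs their effects into the numbers $b_f$. It then maintains a set $S$ of diseases, two assignments $a,a'\in\{0,1\}^S$, and a number $W$. Initially $S=\{i\}$, $a_i=1$, $a'_i=0$, and $W=1$. The current predictions of the two rivals are
\[
\beta_f=b_f\prod_{j\in S\cap\pa(f):\,a_j=1}q_{jf},
\qquad
\beta'_f=b_f\prod_{j\in S\cap\pa(f):\,a'_j=1}q_{jf}.
\]
The procedure repeats the following steps.
\begin{enumerate}
\item If $W<1/K$, {\em abort}.
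\item If $\beta_f=\beta'_f$ for every finding not yet examined, {\em finish} and return $C=\{j\in S:a_j\ne a'_j\}$.
\item Otherwise, examine the first unexamined finding $f$ with $\beta_f\ne\beta'_f$. Let $J=\pa(f)\setminus S$, and put
\[
r_f=1-(1-\beta_f)(1-\beta'_f),\qquad u_f=\prod_{j\in J}(1+w_j)^2-1.
\]
Choose one of these outcomes.
\begin{itemize}
\item For each pair $(a_J,a'_J)$ of assignments to $J$, not both zero: with probability $r_f\prod_{j\in J}w_j^{a_j+a'_j}$, declare $f$ {\em open}, add $J$ to $S$ with these values, and multiply $W$ by $\prod_{j\in J}w_j^{a_j+a'_j}$.
\item With the remaining probability $1-r_fu_f$, declare $f$ {\em quiet} and multiply $W$ by $1-r_fu_f$.
\end{itemize}
\end{enumerate}
Our hypotheses will ensure that $u_f<1$. The assignments in step 3 can be drawn one bit at a time, so the procedure takes polynomial time. It never looks at the case.

\paragraph{Swapping rivals.} For a case $y$, define a Markov chain $M_y$ on the support of $\mu_y$. From state $x$, do nothing with probability $1/2$. Otherwise, choose $i$ uniformly and call {\sc grow}$(i,x_{<i})$. If it returns $C$, let $x\oplus C$ be $x$ with the coordinates in $C$ flipped, and move there with probability $\min\{1,\mu_y(x\oplus C)/\mu_y(x)\}$. This ratio is computed from the priors and Equation~\ref{eq:or}.

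Let $Q_{i,z}(C)$ be the probability that {\sc grow}$(i,z)$ returns $C$. The least element of $C$ is $i$, so the move leaves $z=x_{<i}$ unchanged. Hence
\begin{equation}
\mu_y(x)M_y(x,x\oplus C)=\frac{Q_{i,z}(C)}{2n}\min\{\mu_y(x),\mu_y(x\oplus C)\}.
\label{eq:flow}
\end{equation}
Thus $M_y$ is reversible with respect to $\mu_y$, and its eigenvalues lie in $[0,1]$.

\paragraph{Adding findings.} Rivalswap draws $x$ from the prior and then carries out stages $t=1,\dots,m$. Stage $t$ consists of at most $I$ trials. In each trial, with probability $p(y_t\mid x)$, we accept $x$ and end the stage. Otherwise, we update $x$ by $T$ steps of the chain for the network that has only findings $1,\dots,t-1$. If no trial accepts, the algorithm reports failure. The output is the state after stage $m$. Like quickscore, the algorithm provides intermediate results: the state after stage $t$ accounts for the first $t$ findings.

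\section{Run-Time Performance of Rivalswap}

We count arithmetic operations and tosses of biased coins. If the data are rational and the $w_j$ are rounded, all numbers have polynomially many bits.

\begin{theorem}
\label{thm:main}
There is an absolute constant $c_0$ with the following property. Let $0<\delta\le2$ and $0<\varepsilon\le1/2$. Suppose that the network has gap $\gamma$ at order $c_0\delta^{-1}\ln(nm/\varepsilon)$, and that every finding $f$ satisfies
\begin{equation}
\sum_{j\in\pa(f)}\pi_j^{1/(2+\delta)}\le\frac{1}{200}\max\{\gamma^2,1/\Gamma\}.
\label{eq:cond}
\end{equation}
Let $Y$ be drawn from the model. Then the following are achieved in time $(nm/\varepsilon)^{O(1/\delta)}$.
\begin{enumerate}
\item[(i)] The distance between the output distribution of rivalswap and $\mu_Y$ has expectation at most $\varepsilon$.
\item[(ii)] With probability at least $1-\varepsilon$, repeated runs at higher accuracy estimate the $n$ probabilities $p(X_j=1\mid Y)$ with total absolute error at most $\varepsilon$, and the probability of the case with relative error at most $\varepsilon$.
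\end{enumerate}
\end{theorem}

\begin{corollary}
\label{cor:three}
Fix $\delta\in(0,2]$. Conclusions (i) and (ii) hold, in polynomial time, whenever all priors are at most $(A\Delta)^{-2-\delta}$, where
\begin{enumerate}
\item[(a)] $A=200\,\Gamma$, for arbitrary link probabilities;
\item[(b)] $A=200/p_0^2$, if the links into each finding have a common probability that is at least $p_0$;
\item[(c)] $A=(2\ln(nm/\varepsilon))^{c}$, if the link probabilities belong to a fixed finite set of rationals, where $c$ depends only on that set and on $\delta$.
\end{enumerate}
\end{corollary}

\begin{proof}
The left side of Equation~\ref{eq:cond} is at most $1/A$. This gives (a). In (b), the network has gap $p_0$ at every order. For (c), we use the following consequence of the theory of linear forms in logarithms \cite{BW}. For fixed positive rationals $q_1,\dots,q_l$, there is a constant $c'$ such that any nonzero sum $\sum_i k_i\ln q_i$, with integers $|k_i|\le k$ and $k\ge2$, has absolute value at least $k^{-c'}$. The network therefore has gap $k^{-c'}/2$ at order $k$; products equal to zero meet the definition trivially.
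\end{proof}

To prove the theorem, we explore the disagreements between two independent posterior samples, as in disagreement percolation \cite{Berg}. We cut most interactions by random bonds, as in cluster algorithms \cite{Wolff}. Each sample, taken together with the case, is distributed as a real patient; this fact is known as the Nishimori identity \cite{ZK}. It lets us charge each disease in a rival explanation the square root of its prior. Dumer, Kovalev, and Pryadko use a similar square-root count to show that errors in sparse quantum codes are identifiable \cite{DKP}. Here the instance need not be identifiable, and the likelihoods are neither symmetric nor deterministic.

\subsection{Driving the procedure with two samples}

Fix $i$ and $z$, and work in the reduced network used by {\sc grow}$(i,z)$. This network describes the model conditioned on $X_{<i}=z$. Draw $(X,Y)$ from it, and draw $X'$ from the posterior, independently of $X$ given $Y$. Then $(X',Y)$ has the same distribution as $(X,Y)$.

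On the event $X_i=1$, $X'_i=0$, we define a {\em driven run} of {\sc grow}. Only the choice of outcome in step 3 changes. If $Y_f=0$, then $f$ is quiet. If $Y_f=1$, then $f$ is quiet with probability
\begin{equation}
\frac{(1-\beta_f)(1-\beta'_f)}{h_f(X)\,h_f(X')},
\label{eq:coin}
\end{equation}
and otherwise $f$ is open with values $(X_J,X'_J)$. Thus $a=X_S$ and $a'=X'_S$ throughout.

We have $h_f(X)\ge1-\beta_f$, with equality if $X_J=0$, and similarly for $X'$. So Expression~\ref{eq:coin} is a probability, and $f$ can be open only if $(X_J,X'_J)$ is nonzero. Moreover, whatever the values of $X$, $X'$, and $Y$, the finding is open with probability at most $r_f$.

A {\em trace} $\tau$ is the sequence of outcomes of a complete run, finished or aborted. For a given trace, $S$, $a$, $a'$, and $W(\tau)$ denote final values. For an examined finding, $\beta_f$, $\beta'_f$, $r_f$, and $u_f$ denote the values when it was examined. Put
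\[
R(\tau)=\prod_{f\text{ open}}r_f.
\]
The ordinary procedure produces $\tau$ with probability $Q(\tau)=W(\tau)R(\tau)$. Given $X$, $X'$, and $Y$, the driven run produces $\tau$ with probability at most $R(\tau)$.

\begin{lemma}
\label{lem:swap}
Given $Y$, and given that the driven run finishes with trace $\tau$ and output $C$, the instances $X\oplus C$ and $X'$ have the same distribution.
\end{lemma}

\begin{proof}
Both instances equal $a'$ on $S$. Let $x$ and $x'$ be the values of $X$ and $X'$ outside $S$. Their conditional probability is proportional to their two priors times one factor for each finding. That factor is the product of the two likelihoods and, for an examined finding, the probability of its outcome.

A negative finding contributes a constant times $E_f(x)E_f(x')$, where $E_f(x)$ is the product of $q_{jf}$ over the causes present in $x$. This is the factorization that quickscore exploits. A positive quiet finding contributes the constant $(1-\beta_f)(1-\beta'_f)$. An open finding has all its causes in $S$, and also contributes a constant. A positive unexamined finding has equal final predictions, and contributes $(1-\beta_fE_f(x))(1-\beta_fE_f(x'))$.

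The product is symmetric in $x$ and $x'$, so the two have the same distribution.
\end{proof}

\begin{lemma}
\label{lem:abort}
The probability that $X_i=1$, $X'_i=0$, and the driven run aborts is at most $2K^{-\theta}$.
\end{lemma}

\begin{proof}
Let $P(\tau)$ be the probability that $X_i=1$, $X'_i=0$, and the trace is $\tau$. We prove that
\begin{equation}
P(\tau)\le2\,W(\tau)^{\theta}Q(\tau).
\label{eq:key}
\end{equation}
The lemma follows, because aborted traces have $W<1/K$ and the $Q(\tau)$ sum to 1.

Let $F$ be the set of quiet findings of $\tau$. For $F'\subseteq F$, define
\[
G_{F'}=\one[X_S=a]\prod_{f\in F\setminus F'}\one[Y_f=0]\prod_{f\in F'}\one[Y_f=1]\frac{1-\beta_f}{h_f(X)},
\]
and define $G'_{F'}$ in the same way from $X'$, $a'$, and $\beta'$. Bounding the probability of each open outcome by $r_f$, we obtain
\[
P(\tau)\le R(\tau)\sum_{F'\subseteq F}\E[G_{F'}G'_{F'}].
\]
Both variables lie in $[0,1]$, so the Cauchy--Schwarz inequality bounds each term by $(\E G_{F'}\,\E G'_{F'})^{1/2}$. Findings are independent given the instance, and so
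\[
\E G_{F'}\le\prod_{j\in S}\pi_j^{a_j}\prod_{f\in F\setminus F'}\beta_f\prod_{f\in F'}(1-\beta_f).
\]
The corresponding bound holds for $G'_{F'}$, because $(X',Y)$ also follows the model. Put $\nu_j=a_j+a'_j$. Summing over $F'$ gives
\begin{equation}
P(\tau)\le R(\tau)\prod_{j\in S}\pi_j^{\nu_j/2}\prod_{f\in F}B_f,
\label{eq:bhat}
\end{equation}
where $B_f=\sqrt{\beta_f\beta'_f}+\sqrt{(1-\beta_f)(1-\beta'_f)}\le1$.

Let $\nu=\sum_{j\in S}\nu_j$. We claim that
\begin{equation}
\prod_{f\in F}B_f\le2^{\nu}\prod_{f\in F}(1-r_fu_f)^2.
\label{eq:quiet}
\end{equation}
Put $s=\max\{\gamma^2,1/\Gamma\}/100$. By Equation~\ref{eq:cond}, the $w_j$ sum to at most $s$ over the causes of any finding. Hence $u_f\le\exp(2s)-1\le3s$.

Suppose first that $s=1/(100\Gamma)$. Each examined finding has a cause in $S$ on which $a$ and $a'$ differ, so $|F|\le\Gamma\nu$. The last product in Equation~\ref{eq:quiet} is then at least $(1-6s\Gamma)^{\nu}\ge2^{-\nu}$, which proves the claim.

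Suppose instead that $s=\gamma^2/100$. Whenever a finding is examined, $W\ge1/K$. Each present disease added to either rival has multiplied $W$ by at most $1/100$. Each rival therefore has at most $1+\ln K=O(\delta^{-1}\ln(nm/\varepsilon))$ present diseases at that time, and the gap applies. Assume by symmetry that $\beta'_f\le(1-\gamma)\beta_f$. Since $r_f\le2\beta_f$,
\[
B_f\le1-\tfrac12\Big(\sqrt{\beta_f}-\sqrt{\beta'_f}\Big)^2
\le1-\frac{\gamma^2\beta_f}{8}
\le1-\frac{\gamma^2r_f}{16}
\le1-2r_fu_f.
\]
This proves the claim in the second situation.

Finally, $2\sqrt{\pi_j}\le w_j^{1+\theta}$ and $1+\theta\le2$. Since
\[
W(\tau)=\prod_{j\in S\setminus\{i\}}w_j^{\nu_j}\prod_{f\in F}(1-r_fu_f),
\]
Equations~\ref{eq:bhat} and \ref{eq:quiet} give $P(\tau)\le2\sqrt{\pi_i}\,W(\tau)^{1+\theta}R(\tau)$. This implies Equation~\ref{eq:key}.
\end{proof}

\subsection{Convergence on typical cases}

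The chain $M_y$ need not mix rapidly from every state. We use an inequality with an additive error, known as a weak Poincar\'e inequality. Such inequalities are combined with annealing in \cite{HMRW}. For a function $g(x,y)$, let
\[
{\cal D}_y(g)=\tfrac12\sum_{x,x'}\mu_y(x)M_y(x,x')\big(g(x,y)-g(x',y)\big)^2.
\]

\begin{lemma}
\label{lem:poincare}
If $g$ takes values in $[0,1]$, then
\[
\E\,\big|g(X,Y)-\E[g(X,Y)\mid Y]\big|\le4n\Big(K^{-\theta}+\sqrt{K\,\E\,{\cal D}_Y(g)}\Big).
\]
\end{lemma}

\begin{proof}
We omit the argument $Y$ of $g$. Put $g_i=\E[g(X)\mid Y,X_{\le i}]$. The left side is at most $\sum_i\E|g_i-g_{i-1}|$.

Fix $i$. Let $X'$ be a conditionally independent copy of $X$ given $(Y,X_{<i})$, and consider the driven run for $(i,X_{<i})$. Because $X_i$ is binary,
\[
\E\big[|g_i-g_{i-1}|\bigm|Y,X_{<i}\big]
=2\,\Big|\E\big[\one[X_i=1,X'_i=0]\,(g(X)-g(X'))\bigm|Y,X_{<i}\big]\Big|.
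\]
On a finished trace, Lemma~\ref{lem:swap} lets us replace $g(X')$ by $g(X\oplus C)$. Let $Z_i=|g(X)-g(X\oplus C)|$ if the driven run takes place and finishes, and let $Z_i=0$ otherwise. Lemma~\ref{lem:abort} gives
\begin{equation}
\E|g_i-g_{i-1}|\le4K^{-\theta}+2\,\E Z_i.
\label{eq:inc}
\end{equation}

Now condition on $Y=y$. The probability that $X=x$ and the run finishes with trace $\tau$ is at most $\mu_y(x)R(\tau)$. By Lemma~\ref{lem:swap}, it equals the probability that $X'=x\oplus C$ and the trace is $\tau$. It is therefore also at most $\mu_y(x\oplus C)R(\tau)$. A finished trace has $W\ge1/K$, so $R(\tau)\le KQ(\tau)$. Summing over the traces with output $C$, and using Equation~\ref{eq:flow}, we get
\[
p(X=x,\text{ output }C\mid Y=y)\le2nK\,\mu_y(x)M_y(x,x\oplus C).
\]
Different values of $i$ give different sets $C$. Hence $\sum_i\E Z_i^2\le4nK\,\E\,{\cal D}_Y(g)$. By the Cauchy--Schwarz inequality, $\sum_i\E Z_i\le2n\sqrt{K\,\E\,{\cal D}_Y(g)}$. Summing Equation~\ref{eq:inc} over $i$ completes the proof.
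\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Consider stage $t$. Let $\mu_{t-1}$ and $M$ be the posterior and the chain for the first $t-1$ findings. This smaller network also satisfies the hypotheses. Put
\[
h(x)=p(y_t\mid x),\qquad \bar h=p(y_t\mid y_{<t}),\qquad \eta=\|M^Th-\bar h\|,
\]
where $M^T$ is the $T$th power of $M$ and the norm is that of $L^1(\mu_{t-1})$. Changing $y_t$ replaces $h$ by $1-h$, so $\eta$ depends only on $y_{<t}$. The spectral theorem gives
\[
{\cal D}(M^Th)\le\max_{0\le\zeta\le1}\zeta^{2T}(1-\zeta)\le1/T.
\]
Lemma~\ref{lem:poincare}, applied to $g=M^Th_t$, now yields
\[
\E\,\eta\le4n\big(K^{-\theta}+\sqrt{K/T}\big)\le8nK^{-\theta}.
\]

Suppose that the stage starts with an exact sample from $\mu_{t-1}$. Let $\mu_{t-1}(x)\phi_l(x)$ be the probability of beginning trial $l+1$ in state $x$. By reversibility, $\phi_0=1$ and $\phi_{l+1}=M^T((1-h)\phi_l)$. Therefore
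\[
\phi_{l+1}-(1-\bar h)^{l+1}
=M^T\big((1-h)(\phi_l-(1-\bar h)^l)\big)-(1-\bar h)^l(M^Th-\bar h).
\]
Since $M$ does not increase the norm, induction gives $\|\phi_l-(1-\bar h)^l\|\le l\eta$.

Relative to $\mu_{t-1}$, the accepted state has density $h\sum_{l<I}\phi_l$. The next posterior $\mu_t$ has density $h/\bar h=h\sum_{l\ge0}(1-\bar h)^l$. Counting failure as a separate output, the stage has error at most $I^2\eta/2+(1-\bar h)^I$. Each of the two values of $y_t$ occurs with its own probability $\bar h$, and $\bar h(1-\bar h)^I\le1/(2I)$. The expected error of the stage is thus at most
\[
4nI^2K^{-\theta}+1/I\le\varepsilon/m,
\]
by Equation~\ref{eq:par} and $I\le3m/\varepsilon$. For a fixed case, each stage is a Markov kernel, so the errors of the stages add. There are at most $mIT$ steps of the chain. This proves (i), and the same bound for the state after every stage.

For (ii), run the algorithm with accuracy $\omega^2$, where $\omega=\varepsilon^2/(32nm^2)$. By Markov's inequality, outside a set of cases of probability $m\omega$, the state after every stage is within $\omega$ of its posterior. Outside a further set of probability $\varepsilon/4$, every $p(y_t\mid y_{<t})$ is at least $\varepsilon/(8m)$. Over polynomially many independent runs, average the final values $x_j$, and average $p(y_t\mid x)$ after stage $t-1$. With probability at least $1-\varepsilon/4$, all these averages have absolute error at most $2\omega$. The posterior probabilities then have total error at most $2n\omega\le\varepsilon$. Each factor of $p(y)=\prod_tp(y_t\mid y_{<t})$ has relative error at most $\varepsilon/(2m)$, so the product has relative error at most $\varepsilon$.
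\end{proof}

\section{Optimality of the Exponent}

We now show that slightly larger priors can make almost all cases hard. For the related problem of group testing, hardness on typical evidence has been studied for low-degree polynomials \cite{CGHWZ} and for particular Markov chains \cite{LZ}. We give a reduction, which applies to every algorithm.

Let $H$ be a binary matrix with $N$ columns and $N'\le N$ rows. Let $e\in\{0,1\}^N$ have independent entries, each equal to 1 with probability $1/50$. To {\em decode} is to recover $e$ from $H$ and $He$, computed modulo 2. A standard cryptographic assumption \cite{BFKL,AIK} is that, for a uniformly random $H$ with $\lceil N/2\rceil$ rows, no polynomial-time algorithm decodes with probability bounded away from zero. With probability $1-o(1)$, every set of at most $N/10$ columns of such a matrix is linearly independent. This follows from a union bound, since the binary entropy of $1/10$ is less than $1/2$.

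\begin{theorem}
\label{thm:hard}
Fix $\delta\in(0,1]$, a rational link probability in $(0,1)$, and a rational leak in $[0,1)$. For large $N$, we can construct from $H$, in polynomial time, a network in which all links and leaks have these values, $\Gamma=O(\log^2N)$, $\Delta\ge N$, and all priors are at most $\Delta^{-2+\delta}$. The network has the following property.

Suppose that every set of at most $N/10$ columns of $H$ is independent. Suppose also that an algorithm, given the network and a case drawn from it, estimates the posterior probabilities of the diseases with total absolute error at most $1/4$, with probability $\sigma$. Then one call to that algorithm, and polynomial additional time, decodes with probability at least $\sigma-o(1)$.
\end{theorem}

We make the findings reveal certain parities and essentially nothing else. Hiding everything except a sum among anonymous messages is an idea from cryptography \cite{IKOS}. The difficulty here is to do so with only $\Delta$ causes per finding, when priors are nearly as small as $\Delta^{-2}$.

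\paragraph{Three checks per bit.} We begin with a standard device \cite{AIK}. Introduce uniform bits $\rho_{ij}$, for $i\le N'$ and $j\le N$, and form the parity checks
\[
e_j+\rho_{1j},\qquad \rho_{ij}+\rho_{i+1,j}\quad(i<N'),\qquad \sum_jH_{ij}\rho_{ij}.
\]
There are at most $2N^2$ bits and at most $2N^2$ checks, and each bit lies in one, two, or three checks. Let $\chi$ be the vector of check values. The bits $\rho'_{ij}=\rho_{ij}+e_j$ are uniform and independent of $e$. In terms of them, the checks are $\rho'_{1j}$, $\rho'_{ij}+\rho'_{i+1,j}$, and $(He)_i+\sum_jH_{ij}\rho'_{ij}$. Hence $\chi$ determines $He$, and the distribution of $\chi$ given $e$ can be sampled from $He$ alone.

\paragraph{The network.} Choose an integer $\kappa\ge\max\{25,17/\delta\}$, and put
\[
\lambda=N^{16},\qquad D=N^{\kappa},\qquad L=D^2\lambda^{-5/2}.
\]
Let $G$ be a binary tree on $L$ vertices, of depth $O(\log L)$, together with an edge between the two children of the root. We call its vertices {\em cells}.

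For each check $c$, create a {\em channel} consisting of the {\em sites} $(c,l,v)$, where $l$ is a cell and $1\le v\le D$. Each site has $\lceil\ln^2N\rceil$ findings of its own. A disease that {\em touches} a site is a cause of all of them. There are two kinds of disease.
\begin{itemize}
\item For each check $c$, edge $\{l,l'\}$ of $G$, and pair $v,v'$, a {\em decoy} touches $(c,l,v)$ and $(c,l',v')$. Its prior is $\lambda/D^2$.
\item For each bit $j$, of either type, and each pair $(l,v)$, a {\em signal} touches $(c,l,v)$ for all checks $c$ that contain the bit. Its prior is $\lambda_j/(LD)$.
\end{itemize}
For the bits of $\rho$, we take $\lambda_j=N$. For the bits of $e$, we take $\lambda_j=\frac12\ln(25/24)<0.021$, so that a Poisson variable of mean $\lambda_j$ is odd with probability $1/50$. Rounding this constant, and sampling Poisson variables to finite precision, changes the distributions below by $o(1)$.

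We have $D\le\Delta\le5D$, and each disease touches at most three sites. Since $\kappa\ge25$, every prior is at most $\lambda/D^2$. Since $\kappa\delta\ge17$, this is at most $\Delta^{-2+\delta}$ for large $N$.

The {\em count} of a site is the number of present diseases that touch it. The case depends on the instance only through the counts. Let $n_j$ be the number of present signals of bit $j$, and identify the value of that bit with $n_j\bmod2$. The total count in channel $c$ then has parity $\chi_c$.

In the {\em Poisson version} of the network, each disease occurs a Poisson number of times, with mean equal to its prior. Its distance from the true model is at most the sum of the squared priors, which is at most
\[
2N^2L\lambda^2/D^2+2N^4/(LD)=o(1).
\]
In this version, $e$ has the distribution required for decoding, and $\rho$ is independent of $e$ and within $o(1)$ of uniform.

Let $V$ be the vector of counts due to the decoys in the Poisson version. A {\em root point} in a channel is one unit added to a uniformly random site of its root cell.

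\begin{lemma}
\label{lem:hide}
Each of the following pairs of distributions is at distance $O(N^{-4})$, where all additions are independent.
\begin{enumerate}
\item[(i)] $V$, and $V$ plus two root points in a given channel.
\item[(ii)] $V$ plus a uniformly random signal of a given bit, and $V$ plus one root point in each channel of that bit.
\end{enumerate}
\end{lemma}

\begin{proof}
In one channel, the numbers of decoys on the edges of $G$ are independent Poisson variables of mean $\lambda$. Let $t$ be the resulting vector of cell totals. Given $t$, the counts in cell $l$ are those of $t_l$ independent uniform points, independently across cells. This description remains valid when root points are added.

Shifting a Poisson variable of mean $\lambda$ by 1 changes its distribution by at most $\lambda^{-1/2}$. Let $\one_l$ be the unit vector of cell $l$. Adding and subtracting 1 alternately along the edges of a walk of even length from the root to $l$ changes $t$ by $\one_{\rm root}-\one_l$. Because $G$ has a triangle at the root, there is such a walk of length $O(\log L)$. The same operation around the triangle changes $t$ by $2\one_{\rm root}$. Consequently, both of the approximations
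\begin{equation}
t+\one_l\approx t+\one_{\rm root},\qquad t+2\one_{\rm root}\approx t
\label{eq:walk}
\end{equation}
hold in distribution with error $O(\lambda^{-1/2}\log L)$. The second proves (i).

For (ii), only the channels of the given bit matter, and there are at most three. We can generate the first distribution as follows. Choose $(l,v)$ uniformly, and draw the totals $t^c+\one_l$ in each of these channels $c$. Put one point at each site $(c,l,v)$, and place all other points uniformly in their cells.

By Equation~\ref{eq:walk}, we may replace these totals by $\tilde t^c=t^c+\one_{\rm root}$, which are independent of $(l,v)$. All the new totals are at least $\lambda/2$, except with probability at most $3L\exp(-\lambda/8)$. Fix such totals. The second distribution in (ii) places all points uniformly. Relative to it, the first has likelihood ratio
\[
\Phi=\frac1{LD}\sum_{l,v}\ \prod_c\frac{D\,U(c,l,v)}{\tilde t^c_l},
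\]
where $U$ denotes the counts.

Under uniform placement, each term of the sum has mean 1 and second moment at most $(1+2D/\lambda)^3$. Terms from different cells are independent. The product of two distinct terms from cell $l$ has mean $\prod_c(1-1/\tilde t^c_l)\le1$. Therefore
\[
\mathrm{Var}\,\Phi\le\frac{(3D/\lambda)^3}{LD}=27\lambda^{-1/2}.
\]
The distance $\frac12\E|\Phi-1|$ is thus $O(\lambda^{-1/4})=O(N^{-4})$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:hard}]
We first show that a case can be simulated from $He$. In the Poisson version, condition on all the $n_j$. The signals of each bit are then independent and uniform. Use part (ii) of Lemma~\ref{lem:hide} to replace them, one at a time, by root points. Then use part (i) to remove root points in pairs. Adding an independent vector to both sides does not increase distance, so each step costs $O(N^{-4})$. The expected number of steps is $O(N^3)$.

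What remains is $V$, plus one root point in each channel with $\chi_c=1$. Given $He$, we can sample $\chi$, then these counts, and then the findings. The joint distribution of $e$ and this simulated case is within $o(1)$ of that of $e$ and $Y$ in the true network.

The decoder gives the simulated case to the algorithm. For each bit $e_j$, it adds the estimates for the signals of that bit, obtaining $\hat P_j$. It sets $J=\{j:\hat P_j\ge1/2\}$, and finds by Gaussian elimination a vector supported in $J$ with the given value of $He$. It suffices to analyze this decoder in the true network.

Each site has expected count at most $5\lambda/D\le1/N$, and there are at most $N^{3\kappa}$ sites. With probability $1-o(1)$, no count exceeds $3\kappa$. For counts in this range, the probabilities of a negative finding are separated by a constant. By Hoeffding's inequality, the findings identify all counts with probability $1-o(1)$, and hence identify $\chi$ and $He$. With probability $1-o(1)$, the vector $e$ also has weight at most $N/20$. It is then the only vector of such weight with its value of $He$. Thus some function $\hat e(Y)$ equals $e$ with probability $1-o(1)$.

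Let $P_j=\E[n_j\mid Y]$, the quantity that $\hat P_j$ estimates. By Markov's inequality, with probability $1-o(1)$ we have both $e=\hat e(Y)$ and $p(e=\hat e(Y)\mid Y)\ge3/4$. In that event, $P_j\ge3/4$ whenever $e_j=1$. Also, the sum of the $P_j$ over the bits of $e$ has mean less than $0.021N$ and variance at most $N$. It is therefore at most $0.03N$ with probability $1-o(1)$.

If these events hold and the total error of the estimates is at most $1/4$, then $J$ contains the support of $e$, and $|J|\le2(0.03N+1/4)\le N/10$. The columns indexed by $J$ are independent, so the decoder returns $e$.
\end{proof}

\section{Weaknesses of the Algorithm}

Rivalswap relies on the model to describe its patients. Moderate departures are harmless. If no case is more than $\Lambda$ times as probable in the clinic as in the model, the expected error is at most $\Lambda\varepsilon$. This covers patients selected by any criterion of inverse-polynomial probability. We have not treated workups in which earlier answers determine which findings are observed.

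The constant in Equation~\ref{eq:cond} is small, and the degree of the polynomial is large. We do not claim that the actual priors of QMR-DT satisfy the condition, and we have not implemented the algorithm. It does avoid the alternating sum that makes quickscore lose precision on improbable cases.

The two bounds do not meet for every class of networks. With arbitrary link probabilities, they give the same exponent when $\Gamma=\Delta^{o(1)}$. For larger $\Gamma$, priors between $(\Gamma\Delta)^{-2}$ and $\Delta^{-2}$ remain unresolved. The obstacle is a pair of rivals whose predictions differ very slightly on a great many findings. In addition, Theorem~\ref{thm:hard} uses links that can fail, so the right exponent for deterministic links may be smaller than 2.

\section{Conclusion}

For sufficiently rare diseases and typical cases, the exponential dependence on the number of positive findings can be removed, regardless of the loops in the network. When all links share a fixed probability strictly between 0 and 1, and decoding random linear codes is hard, the dividing line lies at priors of $\Delta^{-2}$, up to an arbitrarily small change in the exponent. Below that line, rival explanations are small enough to be found and exchanged. Above it, the findings of an ordinary patient can conceal a decoding problem.

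\end{document}
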